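# Escape Through a Mesh for Sparse Random Matrices: A Staircase Law

Claude

*Autonomous unpublished manuscript*

### Abstract

By Gordon's theorem, the null space of an $n\times N$ Gaussian matrix is likely to miss any fixed subset of the sphere whose squared Gaussian width is slightly below $n$. We find what replaces $n$ for a sparse sign matrix with independent entries and, on average, $d$ nonzero entries per column. Suppose that $N/n$ tends to a finite limit greater than $1$ and that $d=n^\gamma$, where $0<\gamma\le1$ and $1/(2\gamma)$ is not an integer. Then the worst-case threshold is asymptotically $N(n/N)^{\lceil 1/(2\gamma)\rceil}$. It has the Gaussian value for $\gamma>1/2$ and drops by a factor $n/N$ at each of $\gamma=1/2,1/4,1/6,\dots$. This follows from upper and lower bounds that hold for large $N\ge(1+\epsilon)n$ and $d\ge(\log N)^{30}$. We deduce bounds on widths and guarantees for noiseless Compressed Sensing in every fixed orthonormal basis, at densities where the Johnson-Lindenstrauss concentration inequality fails.

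## 1 Introduction

Random matrices solve problems in *Compressed Sensing* (CS) and in the theory of $n$-widths because their null spaces avoid prescribed sets. Baraniuk, Davenport, DeVore, and Wakin [5] derived this from the concentration inequality behind the *Johnson-Lindenstrauss (JL) lemma*. Their argument is *universal*: it works in whichever fixed basis makes the signals sparse. They ended by calling for measurement matrices that are cheaper to apply, and pointed to a matrix of Achlioptas [2] in which two thirds of the entries vanish. How many more entries may vanish, and how many additional measurements does this cost?

We study this question for the $n\times N$ matrix $\Phi$ with independent entries

$$\phi_{i,j}:=\begin{cases}+1/\sqrt d&\text{with probability } p/2,\\ 0&\text{with probability } 1-p,\\ -1/\sqrt d&\text{with probability } p/2,\end{cases}\qquad d:=pn.\tag{1.1}$$

The *Gaussian width* of $T\subset\mathbb R^N$ is $w(T):=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. It does not depend on the choice of orthonormal basis. Define the *escape threshold* $W^*$ as the supremum of all $W$ with the following property: each closed $T\subset S^{N-1}$ with $w(T)^2\le W$ is disjoint from $\ker\Phi$ with probability at least $1/2$. For Gaussian matrices the corresponding threshold is $(1+o(1))n$ [12].

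Our main results, Theorems 6.3 and 7.1, bound $W^*$ from both sides. Fix a small $\epsilon>0$, and suppose that $N$ is large, $N\ge(1+\epsilon)n$, and $d\ge(\log N)^{30}$. Then, for every integer $\ell\ge1$,

$$\min\Big\{\sqrt{(1-\epsilon)N(n/N)^\ell},\ \Big(\frac d{\log^8N}\Big)^{\ell}\Big\}\le\sqrt{W^*}\le\sqrt{(1+\epsilon)N(n/N)^\ell}+(2d)^{\ell-1}\log^2N.\tag{1.2}$$

In particular, if $N/n$ tends to a limit in $(1,\infty)$ and $d=n^\gamma$, with $0<\gamma\le 1$ and $1/(2\gamma)\notin\mathbb Z$, then

$$W^*=(1+o(1))\,N\Big(\frac nN\Big)^{\ell},\qquad \ell=\Big\lceil\frac1{2\gamma}\Big\rceil.\tag{1.3}$$

Thus the guarantee that Gordon's theorem gives with $\sigma N$ Gaussian measurements requires about $\sigma^{1/\ell}N$ sparse ones. When $N$ is polynomial in $n$, (1.2) determines $W^*$ either asymptotically or up to a factor $n^{o(1)}$, depending on the exponents (Corollary 7.2).

The steps have a simple origin. In a null vector, a large coordinate must be cancelled by coordinates that share a row with it. These must be cancelled in turn, and each generation carries a fraction $n/N$ of the energy of its predecessor. Gordon's theorem applies only to the generations that are sufficiently spread out. In (1.3), the first $\ell-1$ generations are not.

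Sections 2 and 3 review the background and earlier work. Section 4 proves a substitute for the Restricted Isometry Property (RIP), and Section 5 derives from it a form of Gordon's theorem. Sections 6 and 7 prove the two halves of (1.2). Section 8 discusses what remains open.

## 2 $n$-widths and escape through a mesh

Write $B_1$ and $B_2$ for the unit balls of $\ell_1^N$ and $\ell_2^N$, and $\|\cdot\|$ for the Euclidean norm. Kashin [18] and Garnaev and Gluskin [11] found subspaces of codimension $n$ on which

$$\|x\|\le C\sqrt{\frac{\log(eN/n)}n}\,\|x\|_1.\tag{2.1}$$

Whenever this bound is nontrivial, it gives the order of the Gelfand width of $B_1$.

Inequality (2.1) says that the subspace misses $\Sigma_s:=S^{N-1}\cap\sqrt s\,B_1$ for $s$ of order $n/\log(eN/n)$. For Gaussian null spaces it follows from Gordon's theorem and the standard estimate (see [21])

$$w(\Sigma_s)^2\le Cs\log(eN/s),\qquad 1\le s\le N.\tag{2.2}$$

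The same property governs CS. If $\ker\Phi$ misses $\Sigma_s$, then $\ell_1$ minimization recovers every $x$ from $\Phi x$ with Euclidean error at most $4/\sqrt s$ times the $\ell_1$ distance from $x$ to the $\lfloor s/16\rfloor$-sparse vectors [19]. More generally, minimizing a convex function recovers a given signal exactly when $\ker\Phi$ contains no nonzero descent direction [3]. A lower bound for $W^*$ applies to all of these problems, in any fixed basis.

## 3 Sparse matrices in Compressed Sensing

The route through the JL lemma is closed when $p\to0$. A fixed column of $\Phi$ vanishes with probability $e^{-(1+o(1))d}$, whereas [5] needs failure probability $e^{-cn}$. Nelson and Nguyen [22] showed that RIP matrices with the optimal number of rows must be dense for almost the whole range of sparsities.

Several results are known for special sets. Expanders satisfy an $\ell_1$ version of the RIP in the coordinate basis [6], as do sparse Bernoulli matrices in a suitable range [1]. For subspaces, polylogarithmic column sparsity suffices; see [8] and the recent work [26]. Guruswami, Lee, and Wigderson [13] and Indyk and Szarek [16] designed matrices with $N^\gamma$ nonzero entries per row that satisfy (2.1) in the coordinate basis, with $N/n$ bounded and $C$ depending on $\gamma$.

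Closest to our upper bound is the work of Guruswami, Manohar, and Mosheiff [14] on random biregular matrices. They construct compressible null vectors from the tree of neighbors of a column, and prove a partial converse. The constants in their exponents are unspecified. Section 7 uses their tree construction, which they relate to an example of Alon in [13].

For general sets, the subgaussian estimates of [17] give escape when $w(T)^2\le cd$. Bourgain, Dirksen, and Nelson [8] obtain two-sided embeddings in terms of an additional parameter that depends on the basis. Oymak and Tropp [23] prove that the Gaussian threshold persists, up to an error $o(N)$, when $p$ is a positive constant. We borrow their strategy of conditioning on the columns that carry large coordinates and applying Lindeberg's method to a smoothed min-max. Han and Shen [15] prove a related comparison for vectors with bounded coordinates.

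We use Chernoff bounds, Gaussian concentration, and the following four results.

**(A) Bernstein-Freedman [10].** If a martingale starts at zero, has steps at most $U$, and has total conditional variance at most $V$, then its modulus ever exceeds $\sqrt{2tV}+tU$ with probability at most $2e^{-t}$.

**(B) Talagrand's inequality [20].** Let $S=\sup_z\sum_iX_i(z)$, where the $X_i$ are independent, centered, separable processes with $|X_i(z)|\le U$ and $\sum_i\mathbb EX_i(z)^2\le V$. Then
$$\Pr\big(S>\mathbb ES+\sqrt{2t(V+2U\mathbb ES)}+3Ut\big)\le e^{-t}.$$

**(C) Majorizing measures [24].** A bounded set $V$ has partitions $\mathcal A_j$, $j\ge0$, with $\#\mathcal A_j\le2^{2^j}$ and $\sum_j2^{j/2}\operatorname{diam}A_j(v)\le Cw(V)$ for all $v\in V$. Here $A_j(v)$ is the member of $\mathcal A_j$ containing $v$.

**(D) Gordon's comparison [12, 25].** Let $\Gamma,g,g'$ be an independent standard Gaussian matrix and vectors. For finite families of vectors $v_A$ and $y$, and real numbers $\psi_{A,y}$,
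$$\Pr\Big(\min_A\max_y\,[\langle y,\Gamma v_A\rangle+\psi_{A,y}]<t\Big)\le2\Pr\Big(\min_A\max_y\,[\|v_A\|\langle g',y\rangle-\|y\|\langle g,v_A\rangle+\psi_{A,y}]\le t\Big).$$

From now on, $\lambda:=\log N$ and $D:=N/n$. The constants $C,c>0$ are absolute unless they carry a subscript. The numbers $\epsilon,\delta\in(0,1/2)$ are fixed, and all statements concern $N$ sufficiently large in terms of them. Terms $o(1)$ tend to zero as $N\to\infty$, uniformly in the other data.

## 4 A RIP for the Huber function

For $\theta>0$, the Huber function is

$$h_\theta(t):=\begin{cases}t^2,&|t|\le\theta,\\2\theta|t|-\theta^2,&|t|>\theta,\end{cases}\qquad H_\theta(x):=\sum_jh_\theta(x_j).$$

Let $[x]_\theta$ be obtained by clipping each coordinate of $x$ to $[-\theta,\theta]$. Then

$$H_\theta(x)=\max_{\|y\|_\infty\le\theta}\big(2\langle y,x\rangle-\|y\|^2\big),\tag{4.1}$$

with the maximum attained at $y=[x]_\theta$. Also, $\|[x]_\theta\|^2\le H_\theta(x)$. As $\theta$ grows, $H_\theta(x)$ is nondecreasing and $H_\theta(x)/\theta$ is nonincreasing.

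In this section and the next we assume only that $n\le N$ and $d\ge\lambda^7$. Put

$$a:=\frac d{\lambda^3\sqrt n},\qquad\beta:=\frac a{\sqrt d},\qquad k:=\Big\lfloor\frac n{\lambda^4}\Big\rfloor,\qquad\alpha:=\sqrt{\frac2k}.\tag{4.2}$$

These choices give

$$\beta\sqrt n\to\infty,\qquad a^2n\ge d,\qquad\alpha\le a,\qquad\alpha\beta/\sqrt d=o(1/n).\tag{4.3}$$

The following lemma behaves like the usual RIP on small coordinates and like the $\ell_1$ RIP of [6] on large ones.

**Lemma 4.1** *Let $1\le s_0\le k$ be an integer. With probability at least $1-N^{-10s_0}$, we have*
$$|H_\beta(\Phi u)-H_a(u)|\le\delta$$
*for all $k$-sparse vectors $u$ such that*

$$H_a(u)\le2,\qquad\max_jh_a(u_j)\le4/s_0.\tag{4.4}$$

**Proof:** The function $H_\theta$ is $2\theta$-Lipschitz in the $\ell_1$ norm. Rounding the coordinates of $u$ toward zero to multiples of $N^{-4}$ therefore changes both terms by $o(1)$, so we consider only rounded vectors. Since

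$$|t|\le\sqrt{h_a(t)}+h_a(t)/a,\tag{4.5}$$

their coordinates have modulus at most $N$. List the coordinates by decreasing modulus. There are at most $N^{7s}$ possibilities for the positions and values of the first $s$.

Build $\Phi u$ one column at a time in this order, stopping if the partial sum $z$ has $H_\beta(z)>3$. Suppose that we have not stopped and that column $j$ is next. Put $y:=[z]_\beta$ and $t:=|u_j|/\sqrt d$, so that $h_\beta(t)=h_a(u_j)/d$. For each row $i$,

$$\frac{h_\beta(z_i+t)+h_\beta(z_i-t)}2-h_\beta(z_i)=\int_{|z_i+r|\le\beta}(t-|r|)_+\,dr.\tag{4.6}$$

The integrand is even and nonincreasing in $|r|$, so the integral lies between $(1-|y_i|/\beta)h_\beta(t)$ and $h_\beta(t)$. Multiply by $p$ and sum over $i$. Since $\|y\|_1\le\sqrt{3n}=o(\beta n)$, the conditional expected increase of $H_\beta$ is $(1-o(1))h_a(u_j)$.

Convexity and the upper bound for (4.6) also give
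$$|h_\beta(z_i\pm t)-h_\beta(z_i)|\le\min\{2\beta t,\ 2|y_i|t+2h_\beta(t)\}.$$
Reveal the entries one at a time and subtract the conditional means. In column $j$, the resulting martingale has steps at most $4a|u_j|/d$ and total conditional variance at most $C(u_j^2/n+h_a(u_j)^2/d)$.

Divide the list into blocks ending at positions $s=s_0,2s_0,4s_0,\dots$, with $s\le2k$. In the block ending at $s$, we have $h_a(u_j)\le4/s$. By (4.3) and (4.5), we may apply (A) to this block with
$$U=\frac Cd\Big(\frac a{\sqrt s}+\frac1s\Big),\qquad V=C\Big(\frac1n+\frac1{sd}\Big).$$
Except with probability $2N^{-20s}$, the martingale's fluctuation throughout the block is at most

$$C\Big(\sqrt{\frac{s\lambda}n}+\sqrt{\frac\lambda d}+\frac{\lambda a\sqrt s}d\Big).\tag{4.7}$$

This event depends on $u$ only through its first $s$ listed coordinates. The total failure probability is thus at most $\sum_s2N^{-13s}\le N^{-10s_0}$. The bounds (4.7) sum to $o(1)$. Hence $H_\beta(z)\le2+o(1)$ throughout, the process never stops, and the lemma follows. □

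## 5 Gordon's theorem via the Huber RIP

We next treat the coordinates outside the largest $k$. We begin with a single test vector from
$$Y_0:=\{y\in\mathbb R^n:\ \|y\|\le4,\ \|y\|_\infty\le\beta\}.$$

**Lemma 5.1** *For $y\in Y_0$ and nonempty $Z\subset3B_2$,*
$$\mathbb E\sup_{z\in Z}\langle y,\Phi z\rangle\le(\|y\|+3\delta)\frac{w(Z)}{\sqrt n}+o(1).$$

**Proof:** Put $\xi:=\sqrt n\,\Phi^ty$ and $\sigma:=\|y\|$. The $\xi_j$ are independent. Each has variance $\sigma^2$ and is a sum of independent symmetric variables bounded by $\lambda^{-3}$. We claim that

$$\Pr(|\xi_j|>t+\delta)\le\Pr((\sigma+\delta)|g_j|>t),\qquad0\le t\le\lambda.\tag{5.1}$$

Bernstein's inequality bounds the left side by $2\exp(-t^2/(2\sigma^2+\delta^2))$. This proves (5.1) for $t\ge C_\delta$. For $t\le C_\delta$, the central limit theorem bounds the left side by $\Pr(\sigma|g_j|>t+\delta/2)+o(1)$. The right side exceeds this last probability by at least $c_\delta$, which proves the claim.

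Since $|\xi_j|\le n$ and $\Pr(|\xi_j|>\lambda)\le2e^{-c\lambda^2}$, replacing $\xi$ by $[\xi]_\lambda$ costs $o(1)$. By (5.1), the clipped moduli can be coupled below $(\sigma+\delta)|g_j|+\delta$.

For independent signs $\varepsilon_j$, the quantity $\mathbb E\sup_z\sum_j\varepsilon_jm_jz_j$ is convex and even in each $m_j$, and hence nondecreasing in $|m_j|$. Jensen's inequality gives $\mathbb E\sup_z\sum_j\varepsilon_jz_j\le\sqrt{\pi/2}\,w(Z)$. Therefore $\mathbb E\sup_z\langle[\xi]_\lambda,z\rangle\le(\sigma+3\delta)w(Z)$. □

**Lemma 5.2** *Fix $b\in\mathbb R^n$ with $H_\beta(b)\le3$. Let $V$ be a set of vectors with $\|v\|^2\le2$ and $\|v\|_\infty\le\alpha$, and suppose that $w(V)\le\omega\sqrt n$ with $\omega\le2$. With probability at least $1-2e^{-\delta^2n}$,*

$$(\|b+\Phi v\|+\omega)^2\ge H_\beta(b)+\|v\|^2-C\delta,\qquad\text{for all }v\in V.\tag{5.2}$$

**Proof:** *Step 1: discretization.* Cover $Y_0$ by at most $(C/\delta)^n$ compact subsets of diameter at most $\delta$. From each, choose a point that maximizes $\langle y,b\rangle$. Call the resulting set $Y$.

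Let $j_0$ be the least integer with $2^{j_0}\ge n+\log\#Y$. By (C), every $v\in V$ belongs to some $A\in\mathcal A_j$ with

$$j_0\le j\le j_0+1/\delta,\qquad2^{j/2}\operatorname{diam}A\le C\delta\sqrt n.\tag{5.3}$$

Call these sets *cells*. There are at most $e^{C_\delta n}$ cells, each of diameter at most $C\delta$. Choose $v_A\in A$ and put $\omega_A:=w(A)/\sqrt n$.

*Step 2: fluctuations inside a cell.* With probability at least $1-e^{-n}$,

$$\sup_{v\in A}\langle y,\Phi(v_A-v)\rangle\le\omega_A\|y\|+C\delta\qquad\text{for all cells }A\text{ and all }y\in Y.\tag{5.4}$$

Indeed, Lemma 5.1 bounds the expectation. The summands are bounded by $2\alpha\beta/\sqrt d=o(1/n)$, and their total variance is at most $16(\operatorname{diam}A)^2/n$. For a cell at level $j$, apply (B) with $t=4\cdot2^j\le C_\delta n$. By (5.3) the deviation is at most $C\delta$. There are at most $e^{2\cdot2^j}$ pairs $(A,y)$ at this level, so a union bound proves (5.4).

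For an $n\times N$ matrix $X$, define
$$f_{A,y}(X):=2\langle y,b+Xv_A\rangle-\|y\|^2+2(\omega-\omega_A)\|y\|-\|v_A\|^2,$$
and let $F(X):=\min_A\max_{y\in Y}f_{A,y}(X)$. If (5.4) holds, then for $v\in A$ and $y\in Y$,
$$f_{A,y}(\Phi)\le2\|y\|(\|b+\Phi v\|+\omega)-\|y\|^2-\|v\|^2+C\delta\le(\|b+\Phi v\|+\omega)^2-\|v\|^2+C\delta.$$
It remains to show that $F(\Phi)\ge H_\beta(b)-C\delta$ with probability at least $1-e^{-\delta^2n}$.

*Step 3: the Gaussian case.* Let $G$ have independent $\mathcal N(0,1/n)$ entries, and let $g,g'$ be as in (D). Gaussian concentration and the same union bound show that, with probability $1-o(1)$, every cell satisfies
$$\sup_{v\in A}\langle g,v-v_A\rangle\ge(\omega_A-C\delta)\sqrt n,$$
while $\sup_{v\in V}\langle g,v\rangle\le(\omega+\delta)\sqrt n$. Thus $\langle g,v_A\rangle/\sqrt n\le\omega-\omega_A+C\delta$. Writing $r:=\|v_A\|$, the expression that replaces $f_{A,y}(G)$ in (D) is then at least

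$$2\langle y,b+rg'/\sqrt n\rangle-\|y\|^2-r^2-C\delta.\tag{5.5}$$

Let $\tilde g_i:=g_i'/\sqrt n$ if $|b_i|\le\beta/2$ and $|g_i'|\le\beta\sqrt n/4$, and let $\tilde g_i:=0$ otherwise. At most $12/\beta^2=o(n)$ indices fail the first condition. With probability $1-o(1)$ we therefore have
$$\|\tilde g\|=1+o(1),\qquad\|g'\|\le2\sqrt n,\qquad\langle[b]_\beta,g'\rangle=o(\sqrt n).$$
The vector $y=[b]_\beta+r\tilde g$ then belongs to $Y_0$. Since $\tilde g$ and $b-[b]_\beta$ have disjoint supports, the value of (5.5) at $y$ is
$$H_\beta(b)+2r\langle[b]_\beta,g'\rangle/\sqrt n+r^2(\|\tilde g\|^2-1)-C\delta.$$
Replacing $y$ by its representative in $Y$ loses at most $C\delta$. By (D), the median of $F(G)$ is at least $H_\beta(b)-C\delta$. The function $F$ is $12$-Lipschitz in the Frobenius norm, so Gaussian concentration gives

$$\mathbb Ee^{-\delta nF(G)}\le e^{-\delta n(H_\beta(b)-C\delta)}.\tag{5.6}$$

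*Step 4: replacement of the entries.* Choose $K=K(\delta)\ge1$ so that there are at most $e^{\delta Kn}$ pairs $(A,y)$. Put
$$Z_A:=\sum_{y\in Y}e^{Knf_{A,y}},\qquad\Theta:=\Big(\sum_AZ_A^{-1}\Big)^{\delta/K}.$$
Then $|\log\Theta+\delta nF|\le\delta^2n$.

Let $\mu$ be the probability measure on pairs $(A,y)$ with weights proportional to $Z_A^{-2}e^{Knf_{A,y}}$. The derivative of $Knf_{A,y}$ in the entry $X_{ij}$ is $\kappa_{ij}:=2Kny_i(v_A)_j$. By (4.3), $|\kappa_{ij}|\le\kappa:=2Kn\alpha\beta=o(\sqrt d)$.

For $m\le3$ we have $|\partial_{ij}^mZ_A|\le Z_A\mathbb E_\mu(|\kappa_{ij}|^m\mid A)$. The chain rule and Hölder's inequality give the same bound, up to a constant, with $Z_A^{-1}$ in place of $Z_A$. Summing over $A$ and repeating the argument for the outer power gives
$$|\partial_{ij}^3\Theta|\le CQ_{ij},\qquad Q_{ij}:=\Theta\,\mathbb E_\mu|\kappa_{ij}|^3,\qquad\sum_{i,j}Q_{ij}\le CK^2n^2\kappa\,\Theta.$$
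Changing $X_{ij}$ by $s$ changes $Q_{ij}$ by a factor at most $e^{C\kappa|s|}$.

Form $X(t)$ by taking each entry, independently, from $G$ with probability $t$ and from $\Phi$ otherwise. The derivative of $\mathbb E\Theta(X(t))$ is the sum over $(i,j)$ of the change in expectation caused by switching that entry from one law to the other.

Expand in that entry about zero. The two laws have the same first two moments. A variable $s$ with either law satisfies
$$\mathbb E|s|^3e^{C\kappa|s|}\le\frac{C'}{n\sqrt d},\qquad\mathbb Ee^{-C\kappa|s|}\ge\frac12.$$
The first bound controls the Taylor remainder by the value of $Q_{ij}$ at $X_{ij}=0$. The second controls the mean of that value by $2\mathbb EQ_{ij}(X(t))$. Consequently
$$\Big|\frac d{dt}\mathbb E\Theta(X(t))\Big|\le\frac{CK^2n\kappa}{\sqrt d}\,\mathbb E\Theta(X(t))=o(n)\,\mathbb E\Theta(X(t)).$$
Thus $\mathbb E\Theta(\Phi)\le e^{o(n)}\mathbb E\Theta(G)$, and (5.6) holds for $\Phi$ with a larger $C$. Markov's inequality finishes the proof. □

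**Theorem 5.3** *Let $\mathcal E$ be the event of Lemma 4.1, and let $T$ be a fixed set of vectors satisfying (4.4), not necessarily sparse. Outside an event of probability at most $e^{-\delta^2n/2}$, the event $\mathcal E$ implies*

$$H_a(x)\le\frac{w(T)^2}n+C\delta,\qquad\text{for all }x\in T\cap\ker\Phi.\tag{5.7}$$

**Proof:** We may assume that $\omega:=w(T)/\sqrt n\le2$. For $x\in T$, let $I$ index its $k$ largest coordinates. Let $u$ be $x_I$ rounded as in Lemma 4.1, and let $v:=x_{I^c}$. Since $h_a(v_j)\le2/k$, we have $\|v\|_\infty\le\alpha\le a$. Hence $H_a(x)=H_a(u)+\|v\|^2+o(1)$.

There are at most $N^{7k}=e^{o(n)}$ pairs $(I,u)$. For each pair, the corresponding vectors $v$ lie in a coordinate projection of $T$, so they form a set of width at most $w(T)$. Condition on the columns in $I$. If $H_\beta(\Phi u)\le3$, apply Lemma 5.2 with $b=\Phi u$. Then take a union bound over the pairs.

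On $\mathcal E$ we have $|H_\beta(\Phi u)-H_a(u)|\le\delta$. If $\Phi x=0$, then $\|\Phi u+\Phi v\|=o(1)$, and (5.2) gives (5.7). □

We shall use two choices of $s_0$. For $s_0=1$, the second condition in (4.4) follows from the first. For $s_0=\lceil a^{-2}\rceil$, it follows from the first together with $\|x\|_\infty\le a$.

## 6 The escape theorem

For the rest of the paper we assume that

$$N\ge(1+\epsilon)n,\qquad d\ge\lambda^{30}.\tag{6.1}$$

Theorem 5.3 discounts the coordinates larger than $a$. We now bound their energy by following the cancellations described in the introduction.

For a set $J$ of columns, let $R(J)$ be the set of rows having a nonzero entry in $J$. Let $L_J$ be the span of these rows after their coordinates in $J$ have been set to zero. Call $J$ *small* if $\#J\le4/a^2$ and $\#R(J)\le2d\,\#J$. For such a set,

$$\#R(J)\le8\lambda^6n/d=o(n).\tag{6.2}$$

Put $\Lambda:=\lambda^7$, $\eta:=\lambda^{-2}$, and $D':=(1+4\eta)D$.

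**Lemma 6.1** *With probability at least $1-N^{-2}$, every set $S$ of at most $2/a^2$ columns is contained in a small set $J$ with the following property. For each $u$ supported on $J$, there is $f\in\mathbb R^N$ such that $\langle f,x\rangle=\langle u,x\rangle$ for all $x\in\ker\Phi$, and*

$$f_{J^c}\in L_J,\qquad\|f\|_\infty\le\frac{2\Lambda}d\|u\|_\infty,\qquad\|f\|^2\le D'\|u\|^2.\tag{6.3}$$

**Proof:** We exclude three events, each of probability at most $N^{-3}$. First, by Chernoff's bound, we may assume that every column has between $(1-\eta/2)d$ and $2d$ nonzero entries, and that every row has at most $(1+\eta)dD$.

*Choosing and ordering $J$.* Let $e(J)$ be the number of nonzero entries in the columns $J$, minus $\#R(J)$. Fix $J$ with $\#J\le4/a^2$ and reveal its columns in turn. While the degree bounds hold, the number of entries landing in previously occupied rows is dominated by a binomial variable of mean
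$$2dp(\#J)^2\le8\lambda^6\#J.$$
This variable exceeds $\Lambda\#J/2$ with probability at most $2^{-\Lambda\#J/2}$. By a union bound, we may assume that

$$e(J)\le\Lambda\,\#J/2\qquad\text{whenever }\#J\le4/a^2.\tag{6.4}$$

The case $S=\emptyset$ is trivial. Otherwise, start with $J=S$ and repeatedly add any column having more than $\Lambda$ nonzero entries in $R(J)$. Each addition increases $e(J)$ by more than $\Lambda$. By (6.4), fewer than $\#S$ additions occur, so the final set $J$ is small.

In any nonempty $J'\subset J$, at most $2e(J')\le\Lambda\#J'$ nonzero entries share their row with another column of $J'$. Some column therefore has at most $\Lambda$ such entries. Place it last and repeat. This orders $J$ so that each column has at most $\Lambda$ nonzero entries in rows occupied by earlier columns.

Say that a row of $R(J)$ is *owned* by the first column of $J$ that meets it. Column $j\in J$ owns $d_j\ge(1-\eta)d$ rows. Put $\Xi:=\sqrt d\,\Phi$. Let $B$ consist of the rows $R(J)$ of $\Xi$, with the owner's entry in each row replaced by zero. Every column of $B$ has at most $\Lambda$ nonzero entries.

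*The norm of $B$.* Let $O$ be the off-diagonal part of $BB^t$. Consider $s,s'\in\{0,\pm1\}^n$ with disjoint supports of sizes $m\le m'\le8\lambda^6n/d$. Writing $\Xi_j$ for column $j$, put
$$X_j:=\langle s,\Xi_j\rangle\langle s',\Xi_j\rangle$$
if $\Xi_j$ has at most $\Lambda$ nonzero entries on the two supports, and $X_j:=0$ otherwise. These variables are independent, symmetric, and bounded by $\Lambda^2$, with variance at most $p^2mm'$. By (A) with $t=10m'\lambda$ and a union bound, we may assume that, for all such $s,s'$,

$$\Big|\sum_jX_j\Big|\le C\sqrt{\Lambda dD\,mm'}+C\Lambda^2\lambda m'.\tag{6.5}$$

Suppose that the supports lie in $R(J)$. Then $X_j=\langle s,B_j\rangle\langle s',B_j\rangle$ unless $j$ owns a row in one of them. There are at most $2m'$ such columns, so (6.5) also bounds $|\langle s,Os'\rangle|$, with a larger $C$. The degree bounds give a second estimate, $|\langle s,Os'\rangle|\le2dD\Lambda m$. Bounding the minimum of $2dD\Lambda m$ and $C\Lambda^2\lambda m'$ by their geometric mean, we obtain
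$$|\langle s,Os'\rangle|\le C\lambda^{11}\sqrt{dD}\,\|s\|\|s'\|.$$

Decomposing a vector $y$ by its level sets gives $y=\sum_mc_ms_m$. Here $c_m\ge0$, and $s_m$ is the sign pattern of its $m$ largest coordinates. If $y^*_m$ denotes the $m$th largest modulus, then
$$\sum_mc_m\|s_m\|=\sum_my_m^*(\sqrt m-\sqrt{m-1})\le C\sqrt\lambda\,\|y\|.$$
Also, $\langle y,Oy\rangle=4\mathbb E\langle y_I,Oy_{I^c}\rangle$ for a uniformly random subset $I$. It follows that $\|O\|\le C\lambda^{12}\sqrt{dD}\le\eta dD$. (This is a crude form of the passage from discrepancy to spectral norm in [7].) Thus $\|B\|^2\le(1+2\eta)dD$.

*The vector $f$.* For a row $i$ owned by $j$, set $y_i:=\Xi_{ij}u_j/d_j$, and put $f:=-B^ty$. If $\Phi x=0$, then $(Bx)_i=-\Xi_{ij}x_j$, so $\langle f,x\rangle=\langle u,x\rangle$. The first assertion in (6.3) holds because no entry outside the columns $J$ was changed. The other two follow from $\|y\|_\infty\le2\|u\|_\infty/d$ and $\|y\|^2\le\|u\|^2/((1-\eta)d)$. □

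The rows outside $R(J)$ supply one more constraint. It is needed for the exact constant when $N/n$ is bounded.

**Lemma 6.2** *With probability at least $1-N^{-2}$, the following holds for every small $J$. If $z$ is supported outside $J$, $\|z\|^2\le2$, $\|z\|_\infty\le a$, and $\Phi z$ vanishes outside $R(J)$, then*

$$D\|\Pi_Jz\|^2\le(D-1)\|z\|^2+C\delta,\tag{6.6}$$

*where $\Pi_J$ is the orthogonal projection onto $L_J$.*

**Proof:** Fix $J$ and reveal its columns. If it is small, reveal the rows $R(J)$ as well. The remaining submatrix is, up to scaling, an independent matrix of type (1.1). Its dimensions, and its parameter $a$, are $1+o(1)$ times the original ones.

For $r=\delta,2\delta,\dots,\lceil2/\delta\rceil\delta$, let
$$T_r:=\{z\in\mathbb R^{J^c}:\ \|z\|^2\le2,\ \|z\|_\infty\le a,\ \operatorname{dist}(z,L_J)\le r/\sqrt D\}.$$
These sets are determined by the revealed entries. By (6.2),
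$$w(T_r)\le\sqrt{2\#R(J)}+r\sqrt n=(r+o(1))\sqrt n.$$
Apply Theorem 5.3 to the submatrix and to $\frac12T_r$, with the second choice of $s_0$. Except with probability $N^{-9\max(1,a^{-2})}$, every null vector of the submatrix in $T_r$ has $\|z\|^2\le r^2+C\delta$.

There are at most $(N+1)^{4/a^2}$ sets $J$, so we can take a union bound over $J$ and $r$. Choosing the least admissible $r$ gives $\|z\|^2\le D\operatorname{dist}(z,L_J)^2+C\delta$. If no $r$ is admissible, this inequality is trivial. It is equivalent to (6.6). □

**Theorem 6.3** *For each $\epsilon\in(0,1/2)$ there are $N_\epsilon,c_\epsilon>0$ with the following property. Suppose that $N\ge N_\epsilon$, $N\ge(1+\epsilon)n$, and $d\ge(\log N)^{30}$, and put*

$$W:=\max_{\ell\ge1}\ \min\Big\{(1-\epsilon)N\Big(\frac nN\Big)^\ell,\ \Big(\frac d{\log^8N}\Big)^{2\ell}\Big\},\tag{6.7}$$

*where $\ell$ runs over the integers. Given any $M$ closed sets $T\subset S^{N-1}$ with $w(T)^2\le W$, the null space of the matrix (1.1) misses all of them with probability at least $1-1/N-Me^{-c_\epsilon n}$.*

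**Proof:** Take $\delta=c\epsilon^2$ with $c$ sufficiently small, and let $\ell$ attain the maximum. The term $\ell=1$ shows that $W\to\infty$. Hence $D^\ell\le N$, so $\ell\le C\lambda/\epsilon$ and $(D'/D)^\ell=1+o(1)$.

Put $\rho:=\sqrt{n/W}$. For each of the given sets, define
$$T':=\{tx:\ x\in T,\ 0\le t\le\rho,\ H_a(tx)\le2\}.$$
Then $w(T')\le\rho(w(T)+1)\le(1+o(1))\sqrt n$. Assume the conclusions of Lemmas 6.1 and 6.2, and of Theorem 5.3 with $s_0=1$ for all the sets $T'$. These hold with the stated probability.

Suppose that $x\in\rho T\cap\ker\Phi$. Every null vector in $T'$ has $H_a\le1+C\delta<2$. By continuity along the segment from $0$ to $x$,

$$H_a(x)\le1+C\delta.\tag{6.8}$$

The set $S:=\{j:|x_j|>a\}$ thus has at most $2/a^2$ elements. Take $J\supset S$ from Lemma 6.1, and put
$$z:=x_{J^c},\qquad P(\theta):=H_\theta(x_J)+\|z\|^2,\qquad q:=\frac{2\Lambda}{dD}.$$
The vector $z$ satisfies the hypotheses of Lemma 6.2.

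Given $\theta>0$, apply Lemma 6.1 to $u=[x_J]_\theta$. By (4.1) and (6.3),
$$H_\theta(x_J)=2\langle u,x\rangle-\|u\|^2\le2\langle f,x\rangle-\frac{\|f\|^2}{D'}\le D'H_{q\theta}(x_J)+D'\|\Pi_Jz\|^2.$$
In the last step we used $\|f/D'\|_\infty\le q\theta$ on $J$, and $f_{J^c}\in L_J$ outside $J$. Adding $\|z\|^2$ and using (6.6), we obtain

$$P(\theta)\le D'P(q\theta)+C\delta.\tag{6.9}$$

Now $P(\rho)=\rho^2$, $P(a)=H_a(x)$, and $P(\theta)\le\max\{1,\theta/a\}P(a)$. Iterate (6.9) $\ell-1$ times, starting at $\theta=\rho$. Since $D'-1\ge\epsilon$, inequality (6.8) yields
$$\frac nW=\rho^2\le(1+C\delta/\epsilon)\,D^{\ell-1}\max\Big\{1,\frac{q^{\ell-1}\rho}a\Big\}.$$
If the maximum is $1$, then $W>(1-\epsilon)ND^{-\ell}$. Otherwise,
$$\sqrt W=\frac{\sqrt n}\rho\ge\frac d{2\lambda^3}\Big(\frac d{2\Lambda}\Big)^{\ell-1}>\Big(\frac d{\lambda^8}\Big)^\ell.$$
Both alternatives contradict (6.7). □

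Because Gaussian width is invariant under rotations, the theorem gives universality with respect to the basis, even for exponentially many bases at once.

**Corollary 6.4** *Under the hypotheses of Theorem 6.3, fix any $M$ orthogonal matrices $\Psi$. With the probability stated there, all of them satisfy*
$$\|x\|\le C\sqrt{\frac{\log(eN/W)}W}\,\|x\|_1,\qquad x\in\ker(\Phi\Psi).$$
*In particular, (2.1) holds in these bases if $d\ge\sqrt n\log^8N$. If $N\le D_0n$ and $d\ge n^\gamma$ for fixed $D_0$ and $\gamma>0$, it holds with a constant depending on $D_0$ and $\gamma$.*

**Proof:** Apply Theorem 6.3 and (2.2) to $T=\Psi\Sigma_s$ with $s=cW/\log(eN/W)$. In the first special case, $\ell=1$ gives $W\ge n/2$. In the second, any fixed $\ell>1/(2\gamma)$ gives $W\ge c_{D_0,\gamma}n$. □

## 7 Optimality

We need two facts about the spectrum of $\Phi$. Under (6.1), the smallest singular value bound of Brailovskaya and van Handel [9, Section 3] gives
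$$s_{\min}(\Phi^t)\ge\sqrt D-1-o(\sqrt D)$$
with probability $1-o(1)$. (For this it suffices that $d/\lambda^4\to\infty$.) If $D$ converges, the spectral distribution of $\Phi\Phi^t/D$ converges to the Marchenko-Pastur law with ratio $1/D$ [4, Theorem 3.10]. The Lindeberg condition there holds because $d\to\infty$. The integral of $1/t$ against this law is $D/(D-1)$.

Passing to subsequences on which $D$ converges or tends to infinity, we conclude that, with probability $1-o(1)$,

$$\|(\Phi\Phi^t)^{-1}\|\le\frac{C_\epsilon}D,\qquad\frac1n\operatorname{tr}(\Phi\Phi^t)^{-1}\le\frac{1+o(1)}{D-1}.\tag{7.1}$$

**Theorem 7.1** *Assume (6.1), and let $\ell\ge1$ be an integer. With probability $1-o(1)$, the null space of the matrix (1.1) meets the deterministic set*
$$T_\ell:=S^{N-1}\cap\Big(2\lambda(2d)^{\ell-1}B_1+\sqrt{(1+\epsilon)D^{-\ell}}\,B_2\Big).$$
*This set has $w(T_\ell)\le\sqrt{(1+\epsilon)N(n/N)^\ell}+\lambda^2(2d)^{\ell-1}$.*

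**Proof:** The width bound follows from $w(B_1)\le\sqrt{2\log(2N)}$ and $w(B_2)\le\sqrt N$.

For fixed $u$, the coordinates of $\Phi u$ are independent and symmetric. They have variance $\|u\|^2/n$ and fourth moment at most $4\|u\|^4/(nd)$. Hence, for a fixed symmetric matrix $Q$,

$$\mathbb E\langle\Phi u,Q\Phi u\rangle=\frac{\|u\|^2}n\operatorname{tr}Q,\qquad\operatorname{Var}\langle\Phi u,Q\Phi u\rangle\le\frac{6\|Q\|^2\|u\|^4}d.\tag{7.2}$$

Let $m$ be the largest integer in $[0,\ell-1]$ with $(4d^2D)^m\le\eta N$. In particular, $m\le\lambda$. We explore the matrix starting from $J_0:=\{1\}$ and $u_0:=e_1$. At the start of stage $i$, the columns in $J_0,\dots,J_i$ and the rows in $R_0,\dots,R_{i-1}$ are called *used*.

At stage $i$, reveal the columns $J_i$ on the unused rows, and let $r_i$ be the restriction of $\Phi u_i$ to these rows. If $i=m$, stop. Otherwise, let $R_i$ be the unused rows that meet $J_i$. Reveal them, and let $J_{i+1}$ be the unused columns that meet $R_i$.

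We abandon the construction if a revealed column has more than $2d$ nonzero entries or a revealed row has more than $2dD$. This has probability $o(1)$. Otherwise $\#J_i\le(4d^2D)^i$ and $p\,\#R_i\le\eta/2$. At most a fraction $2\eta$ of the rows or columns is ever used.

Call a column of $J_{i+1}$ *private* to a row of $R_i$ if it meets that row and no other row of $R_i$. The number of columns private to a given row is conditionally binomial, with mean at least $(1-3\eta)dD$. With probability $1-o(1)$, every such row, at every stage, has at least $K:=\lceil(1-4\eta)dD\rceil$ private columns.

Define $u_{i+1}$ by cancelling each coordinate of $r_i$ in equal parts on $K$ private columns of its row. Then
$$\|u_{i+1}\|^2=\frac dK\|r_i\|^2,\qquad\|u_{i+1}\|_1=\sqrt d\,\|r_i\|_1\le2d\|u_i\|_1.$$
The entries that define $r_i$ are independent of everything revealed earlier. By (7.2), $\|r_i\|^2=(1+O(\eta))\|u_i\|^2$ except with probability $O(\lambda^4/d)$. Thus, with probability $1-o(1)$, we have $\|u_i\|^2=(1+o(1))D^{-i}$ for all $i\le m$. The vector $u:=\sum_{i\le m}u_i$ satisfies

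$$\|u\|^2=(1+o(1))\frac{D-D^{-m}}{D-1},\qquad\|u\|_1\le2(2d)^m.\tag{7.3}$$

Moreover, $\Phi u$ vanishes on the used rows and equals $r_m$ on the others.

Let $\Phi'$ be the submatrix of unused rows and columns. Given its dimensions, its entries are independent of everything revealed, so (7.1) applies to it. Put $Q:=(\Phi'\Phi'^t)^{-1}$ and $v:=-\Phi'^tQr_m$. Unused columns vanish on used rows, so $\Phi(u+v)=0$. By (7.1) and (7.2), with probability $1-o(1)$,
$$\|v\|^2=\langle r_m,Qr_m\rangle\le(1+o(1))\frac{D^{-m}}{D-1}.$$
The supports of $u$ and $v$ are disjoint. Therefore $\|u+v\|\ge1$ and, by (7.3),
$$\frac{\|v\|^2}{\|u+v\|^2}\le(1+\epsilon)D^{-m-1}.$$

If $m=\ell-1$, the normalized vector $x:=(u+v)/\|u+v\|$ belongs to $T_\ell$. If $m<\ell-1$, the choice of $m$ gives $ND^{-m-1}<\lambda^2(2d)^{2m+2}$. Then
$$\|x\|_1\le2(2d)^m+\sqrt{2ND^{-m-1}}\le2\lambda(2d)^{\ell-1},$$
and again $x\in T_\ell$. □

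Theorems 6.3 and 7.1 prove (1.2). Comparing the two bounds gives the phase diagram.

**Corollary 7.2** *Let $n\to\infty$ with $\liminf N/n>1$, $N=n^{1+\nu+o(1)}$, and $d=n^{\gamma+o(1)}$, where $\nu\ge0$ and $0<\gamma\le1$ are fixed. Let $\ell$ be the least positive integer with $\ell(2\gamma+\nu)\ge1$. Then*

$$W^*=\begin{cases}(1+o(1))\,N(n/N)^\ell,&\text{if }\ \ell(2\gamma+\nu)>1+\nu,\\[2pt] n^{2\ell\gamma+o(1)},&\text{if }\ \ell(2\gamma+\nu)\le1+\nu.\end{cases}\tag{7.4}$$

**Proof:** The exponent of $N(n/N)^\ell$ is $1-(\ell-1)\nu$. In the first case it lies strictly between $2(\ell-1)\gamma$ and $2\ell\gamma$. Apply (1.2) and let $\epsilon\to0$. In the second case,
$$1-\ell\nu\le2\ell\gamma\le1-(\ell-1)\nu.$$
Use the lower bound in (1.2) with $\ell$ and the upper bound with $\ell+1$. □

The case $\nu=0$ gives (1.3).

## 8 Discussion

For polynomial $N$ with $N/n$ bounded away from $1$, the density $1/3$ of Achlioptas's matrix can be lowered to $n^{-1/2+\tau}$, for any fixed $\tau\in(0,1/2)$, with no asymptotic loss in Gordon's guarantee. At smaller polynomial densities universality survives, at the price given by (7.4).

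The threshold $W^*$ concerns the worst set of a given width. Particular sets, such as subspaces, can behave much better. Our upper bound is specific to the ensemble (1.1) and does not exclude better sparse designs. We have treated exact measurements only, and we have not optimized the powers of $\log N$.

Finally, in the second case of (7.4) we determine only the exponent. For bounded $N/n$, this case consists of the edges of the steps, $d=n^{1/(2\ell)+o(1)}$. It would be interesting to know how the threshold passes from one step to the next.
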